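# Newton's method for absolute value equations: the sharp convergence threshold and a strongly polynomial bound up to it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the spectral norm of $A^{-1}$ must be for the generalized Newton method (full steps, exact linear solves, no projections) to solve $Ax-|x|=b$ from every starting point in every dimension $n$. The threshold is $\pi/4$ for symmetric positive definite $A$, and $(4-\sqrt{16-\pi^2})/\pi=0.4851\ldots$ for arbitrary $A$. Up to and including these values, the method finds the exact solution in a number of iterations polynomial in $n$ alone. At any fixed distance below them, the worst-case number has order $n$. Above them, the method can cycle. We also find the exact dimension-independent linear rate. It remains valid when $|\cdot|$ is replaced by a separable map whose components are 1-Lipschitz and convex or concave. As a consequence, the primal-dual active set method for strictly convex quadratic programs with nonnegativity constraints is strongly polynomial when the condition number is at most $(4+\pi)/(4-\pi)$, and it can cycle under any larger bound.

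**Keywords:** Absolute value equation; monotone equation; semismooth Newton method; global convergence; strongly polynomial algorithm; primal-dual active set method.

## 1 Introduction

We study the absolute value equation (AVE): given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, find $x_*$ with

$$Ax_*-|x_*|=b, \tag{1}$$

where $|\cdot|$ acts componentwise. We assume that the spectral norm of $A^{-1}$ is less than one, so that the solution exists and is unique. Such equations are reformulations of linear complementarity problems and of quadratic programs with sign constraints [9, 13]. A standard solver is the generalized Newton iteration of Mangasarian [12],

$$x_{k+1}=\big(A-\operatorname{diag}(\operatorname{sign}x_k)\big)^{-1}b. \tag{2}$$

Gonçalves and Menezes [5] observed that (1) is a monotone equation when $A$ is symmetric positive definite and $\|A^{-1}\|\le1$. Their safeguarded projection framework converges on that whole class whenever a feasible solution exists. In their experiments the Newton method of [14] was faster, but they rescaled the matrices to $\|A^{-1}\|\le1/3$ in order to run it. This raises the question of where, inside the monotone class, Newton's method begins to need a safeguard.

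Global convergence of (2) was proved for $\|A^{-1}\|<1/4$ in [12] and for $\|A^{-1}\|<1/3$ in [2, 7]. Griewank, Bernt, Radons and Streubel [7] constructed cycles with $\|A^{-1}\|$ arbitrarily close to $1/2$. Further cycles, for equivalent formulations, appear in [1, 3]. To our knowledge, the gap between $1/3$ and $1/2$ has remained open. Iteration bounds linear in $n$ are known under maximum-norm or structural conditions on the matrix [16, 17], and for a single-flip method under a maximum-norm condition [4].

We find the threshold exactly, in three settings.

| Problem | Sharp condition |
|---|---|
| AVE with $A$ symmetric positive definite | $\Vert A^{-1}\Vert\le\pi/4=0.7853\ldots$ |
| AVE with arbitrary $A$ | $\Vert A^{-1}\Vert\le(4-\sqrt{16-\pi^2})/\pi=0.4851\ldots$ |
| Strictly convex quadratic program on $\mathbb R^n_+$ | condition number $\le(4+\pi)/(4-\pi)=8.319\ldots$ |

In the last row, (2) takes the form of the primal-dual active set method. Under each condition, the method ends with the exact solution after $O(n^6\log 2n)$ iterations, whatever the right-hand side and the starting point. Under any fixed smaller bound, $O(n)$ iterations suffice, and this order is optimal. Under any larger bound, there are symmetric instances of sufficiently large dimension on which the method cycles. These statements are Theorems 7 and 9 and Corollary 8. Theorems 5 and 9 also identify the best linear rate that holds independently of the dimension.

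The constant $1/3$ comes from comparing two consecutive errors. We instead measure the entire error sequence by a quadratic form, namely the square root of a discrete Laplacian in the iteration index. This is in the tradition of the multipliers of Zames and Falb [19] and their exponentially weighted use in optimization [11]. The main new ingredient is Lemma 3, a sharp inequality for the delayed nonlinearity $x_k\mapsto\operatorname{sign}(x_{k-1})x_k$. The passage from a rate to an iteration count follows the idea of Ye's analysis of policy iteration [18]. Circulant constructions of cycles were used earlier in [3, 6, 7].

Section 2 introduces the matrix class and the quadratic form. Section 3 proves the convergence and termination results, and Section 4 applies them to special cases. Section 5 constructs the matching examples. Section 6 lists the questions left open.

## 2 Notation and preliminary results

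We write $\|\cdot\|$ for the Euclidean and spectral norms, and $t^\pm=\max\{\pm t,0\}$. Throughout, $\nu>1$ and $\rho\in(0,1)$ are related by

$$\nu=\frac{1+\rho^2}{2\rho},\qquad\text{that is,}\qquad \rho=\nu-\sqrt{\nu^2-1}.$$

The following class covers all three rows of the table.

**Definition 1.** *A matrix $A$ is $\nu$-regular if, for some $\alpha\in[0,\rho]$,*

$$\|z-\alpha Az\|\le\rho\,\|Az-\alpha z\|\qquad\text{for all } z\in\mathbb R^n. \tag{3}$$

**Remark 1.** (i) We have the identity

$$\|z-\alpha y\|^2-\rho^2\|y-\alpha z\|^2=(1-\alpha^2\rho^2)\|z\|^2-2\alpha(1-\rho^2)\langle z,y\rangle-(\rho^2-\alpha^2)\|y\|^2. \tag{4}$$

Thus (3) with $\alpha=0$ says that $\|A^{-1}\|\le\rho$, and (3) with $\alpha=\rho$ says that $\langle Az,z\rangle\ge\nu\|z\|^2$ for all $z$.

(ii) A $\nu$-regular matrix is $\nu'$-regular for every $\nu'\in(1,\nu]$.

(iii) A $\nu$-regular matrix satisfies $\|Az\|\ge\nu\|z\|$. Indeed, let $\|z\|=1$ and $t=\|Az\|$. By (3), (4) and the Cauchy–Schwarz inequality,
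$$1-\alpha^2\rho^2-2\alpha(1-\rho^2)t-(\rho^2-\alpha^2)t^2\le0.$$
The left side is strictly decreasing in $t\ge0$ and vanishes at $(1+\alpha\rho)/(\alpha+\rho)\ge\nu$.

For $\gamma>0$, define $m=m(\gamma)$ and $w_j=w_j(\gamma)$ by the Fourier expansion

$$\sigma_\gamma(\omega):=|1-\gamma^{-1}\mathrm e^{\mathrm i\omega}|=m-\sum_{j\ne0}w_j\mathrm e^{\mathrm ij\omega}.$$

**Lemma 1.** *The following statements hold.*

*(a) $w_j=w_{-j}>0$ and $\sum_{j\neq0}w_j\gamma^j=m$.*

*(b) Both $|m-4/\pi|$ and $\big|w_j-\frac{4}{\pi(4j^2-1)}\big|$ are at most $|1-\gamma^{-1}|$.*

*(c) The function $m$ is continuous and decreases strictly from $\infty$ to $1$ on $(0,\infty)$. For $\gamma\ge1$, we have $4/\pi-m(\gamma)\ge(4/\pi-1)(1-\gamma^{-1})$.*

*Proof.* (a) Put $P(z)=(z+z^{-1})/(\gamma+\gamma^{-1})$. On $[-1,1]$ we have $\sqrt{1-t}=1-\sum_{l\ge1}a_lt^l$, where $a_l>0$ and $\sum a_l=1$. Hence
$$\sigma_\gamma(\omega)=\sqrt{1+\gamma^{-2}}\,\Big(1-\sum_{l\ge1}a_lP(\mathrm e^{\mathrm i\omega})^l\Big).$$
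The Laurent polynomials $P^l$ have symmetric nonnegative coefficients, and $z^j$ occurs in $P^{|j|}$. This gives $w_j=w_{-j}>0$. The identity follows from $P(\gamma)=1$ by rearranging a series of nonnegative terms.

(b) For $\sigma_1(\omega)=2|\sin(\omega/2)|$, direct integration gives $m=4/\pi$ and $w_j=4/(\pi(4j^2-1))$. Moreover, $|\sigma_\gamma-\sigma_1|\le|1-\gamma^{-1}|$.

(c) The mean of $|1-t\mathrm e^{\mathrm i\omega}|$ over $\omega$ is a continuous, convex and unbounded function of $t\ge0$. It equals $1$ at $t=0$ and exceeds $1$ for $t>0$, so it is strictly increasing. The stated inequality is its convexity on $[0,1]$. □

By Lemma 1, there is a unique $\gamma_\nu>0$ with

$$\frac1{2\pi}\int_0^{2\pi}\big|1-\gamma_\nu^{-1}\mathrm e^{\mathrm i\omega}\big|\,d\omega=\nu, \tag{5}$$

and $\gamma_\nu<1$ if and only if $\nu>4/\pi$. This number will be the exact rate.

For a scalar or vector sequence $u=(u_k)_{k\in\mathbb Z}$, let $\|u\|_\gamma^2=\sum_k\gamma^{-2k}\|u_k\|^2$. Let $X_\gamma$ be the space of sequences such that $\|u-c\|_\gamma<\infty$ for some constant $c$. Define

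$$Q(u,u')=\frac12\sum_{j\ne k}w_{j-k}\gamma^{-j-k}\langle u_j-u_k,\,u'_j-u'_k\rangle,\qquad W(v)=\sum_{j\ne k}w_{j-k}\gamma^{-j-k}\langle v_j,v_k\rangle,$$

and write $Q(u)=Q(u,u)$. The form $Q$ is positive semidefinite and is unchanged by adding constants to its arguments. Part (a) below shows that it is finite on $X_\gamma$.

**Lemma 2.** *Let $u,u',g\in X_\gamma$ and $\|v\|_\gamma<\infty$.*

*(a) $Q(v)=m\|v\|_\gamma^2-W(v)\le(1+\gamma^{-1})\|v\|_\gamma^2$.*

*(b) $\sum_k\gamma^{-2k}\langle v_k,g_k-g_{k-1}\rangle\le\sqrt{Q(v)Q(g)}$.*

*(c) If $u,u'$ are scalar and nonnegative, with $u_ku_k'=0$ for all $k$, then $Q(u,u')\le0$.*

*Proof.* Expanding the squares and using Lemma 1(a) gives the equality in (a). Put $\hat v(\omega)=\sum_k\gamma^{-k}v_k\mathrm e^{\mathrm ik\omega}$. By Parseval's identity, that equality reads
$$Q(v)=\frac1{2\pi}\int_0^{2\pi}\sigma_\gamma\|\hat v\|^2\,d\omega.$$
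Since $\sigma_\gamma\le1+\gamma^{-1}$, (a) follows.

For (b), subtract a constant so that $\|g\|_\gamma<\infty$. The transform of $(g_k-g_{k-1})$ is $(1-\gamma^{-1}\mathrm e^{\mathrm i\omega})\hat g$. The left side of (b) is therefore at most $\frac1{2\pi}\int\sigma_\gamma\|\hat v\|\|\hat g\|$, and the Cauchy–Schwarz inequality applies.

For (c), note that $(u_j-u_k)(u'_j-u'_k)=-u_ju'_k-u_ku'_j\le0$. □

## 3 Newton's method and its global convergence

In this section we treat the more general equation

$$F(x):=Ax-\varphi(x)-b=0,\qquad \varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n)). \tag{6}$$

We assume throughout the section that **$A$ is $\nu$-regular and each $\varphi_i$ is 1-Lipschitz and either convex or concave.** We fix $\alpha$ as in (3). The symbol $\partial\varphi_i(t)$ denotes the interval between the one-sided derivatives of $\varphi_i$ at $t$.

**Algorithm 1.** Newton's method for (6)

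**Step 0.** Choose any $x_0\in\mathbb R^n$ and put $k=0$.

**Step 1.** Stop if $F(x_k)=0$.

**Step 2.** Choose $d_{k,i}\in\partial\varphi_i(x_{k,i})$ for each $i$, and put $D_k=\operatorname{diag}(d_k)$.

**Step 3.** Put $x_{k+1}=x_k-(A-D_k)^{-1}F(x_k)$, increase $k$ by one and return to Step 1.

**Remark 2.** (i) By Remark 1(iii), the map $x\mapsto A^{-1}(\varphi(x)+b)$ is a contraction. Hence (6) has a unique solution $x_*$. The same remark gives

$$\|(A-D_k)^{-1}\|\le\frac1{\nu-1},\qquad \|F(x)\|\ge(\nu-1)\|x-x_*\|. \tag{7}$$

(ii) For $\varphi=|\cdot|$, Step 3 reads $(A-D_k)x_{k+1}=b$. This is (2), with any value in $[-1,1]$ allowed for $\operatorname{sign}0$.

(iii) If the method stops, we continue the sequence by $x_*$.

Define
$$B(x,y)=Q(x-\alpha y)-\rho^2Q(y-\alpha x),\qquad \chi=\frac{8\rho^2}{1-\rho^2}.$$
By (4), $B$ is concave in $y$. By (3), $B(x,y)\le0$ whenever $y_k=Ax_k$ for all $k$. The next lemma shows that Newton's linearization of the absolute value forces the opposite sign when $m(\gamma)\le\nu$.

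**Lemma 3.** *Let $x\in X_\gamma$ be a scalar sequence, and let $d_k\in\{-1,1\}$ satisfy $d_kx_k=|x_k|$. Put $y_k=d_{k-1}x_k$ and $V_k=(v_k,v'_k)$, where*
$$v_k=(1+\alpha)\,x_k^+\,\mathbf 1[d_{k-1}=-1],\qquad v'_k=(1-\alpha)\,x_k^-\,\mathbf 1[d_{k-1}=1].$$
*Then*

$$B(x,y)\ge\chi\big[(\nu-m)\|V\|_\gamma^2+W(V)\big]. \tag{8}$$

*Moreover, $r_k:=|x_k|-y_k$ satisfies*

$$\tfrac12(1-\rho)\,r_k\le v_k+v'_k=\|V_k\|\le r_k\le2|x_k-x_{k-1}|. \tag{9}$$

*Proof.* If $d_{k-1}x_k\ge0$, then $r_k$ and $V_k$ vanish. Otherwise $r_k=2|x_k|$, $\|V_k\|=(1\pm\alpha)|x_k|$ and $x_{k-1}x_k\le0$. This proves (9). In particular, $\|V\|_\gamma<\infty$ and $y\in X_\gamma$.

Let $z=x-\alpha y$. Then $z_k=(1-\alpha d_{k-1})x_k$ has the sign of $x_k$, and $y_k-\alpha x_k=d_{k-1}z_k$. Put $u=z^+-v$ and $u'=z^--v'$. The four sequences $u,v,u',v'$ belong to $X_\gamma$, are nonnegative, and have pairwise disjoint supports. They satisfy
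$$x-\alpha y=(u+v)-(u'+v'),\qquad y-\alpha x=(u-v)+(u'-v').$$
The terms of $B(x,y)$ that mix primed and unprimed sequences add up to
$$-2(1+\rho^2)\big[Q(u,u')+Q(v,v')\big]-2(1-\rho^2)\big[Q(u,v')+Q(v,u')\big].$$
This is nonnegative by Lemma 2(c). With $g=(1-\rho^2)u+(1+\rho^2)v$, the unprimed terms add up to

$$Q(u+v)-\rho^2Q(u-v)=\frac{Q(g)-4\rho^2Q(v)}{1-\rho^2}. \tag{10}$$

Suppose that $v_k>0$. Then $u_k=0$. Also $d_{k-1}=-1$, so $x_{k-1}\le0$ and $u_{k-1}=v_{k-1}=0$. It follows that
$$v_k(g_k-g_{k-1})=(1+\rho^2)v_k^2\qquad\text{for every }k.$$
Lemma 2(b) now gives
$$Q(g)+4\rho^2Q(v)\ge4\rho\sqrt{Q(g)Q(v)}\ge4\rho(1+\rho^2)\|v\|_\gamma^2=8\rho^2\nu\|v\|_\gamma^2.$$
Hence, by Lemma 2(a), the quantity (10) is at least
$$\chi\big[\nu\|v\|_\gamma^2-Q(v)\big]=\chi\big[(\nu-m)\|v\|_\gamma^2+W(v)\big].$$
Likewise, $v'_k>0$ implies $u'_k=u'_{k-1}=v'_{k-1}=0$, so the primed terms obey the same bound with $v'$. Adding the two bounds proves (8). □

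### 3.1 The linear rate

Extend a run of Algorithm 1 to $k<0$ by setting $x_k=x_*$, with any admissible $D_k$. For $k\in\mathbb Z$, put
$$y_k=\varphi(x_{k-1})+D_{k-1}(x_k-x_{k-1}),$$
$$e_k=x_k-x_*,\qquad f_k=y_k-\varphi(x_*),\qquad r_k=\varphi(x_k)-y_k.$$
The sequences $e,f,r$ vanish for $k<0$, and $\|f_k\|\le\|e_k\|+2\|e_{k-1}\|$. For $k\ge1$, Step 3 says that $Ax_k-b=y_k$. Together with (7), this gives

$$f_k=Ae_k,\qquad \|r_k\|=\|F(x_k)\|\ge(\nu-1)\|e_k\|\qquad(k\ge1). \tag{11}$$

**Lemma 4.** *Suppose that $E:=\|e\|_\gamma$ is finite. Then*

$$B(e,f)\le16(1+\gamma^{-1})^2\|e_0\|E. \tag{12}$$

*If also $m(\gamma)\le\nu$, then*

$$B(e,f)\ge\tfrac14\chi(1-\rho)^2(\nu-m)\|r\|_\gamma^2. \tag{13}$$

*Proof.* Let $a=\sqrt{Q(e-\alpha f)}$ and $a'=\rho\sqrt{Q(f-\alpha e)}$. If $e_0$ and $f_0$ were replaced by zero, (3) and (11) would give $a\le a'$. A sequence whose only nonzero term is $\zeta$, at $k=0$, has $Q$-value $m\|\zeta\|^2$. Since $\|f_0\|\le\|e_0\|$, the triangle inequality yields
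$$a-a'\le4\sqrt m\,\|e_0\|.$$
Therefore $B(e,f)=a^2-a'^2\le8a\sqrt m\,\|e_0\|$. We have $m\le1+\gamma^{-1}$ and $\|f\|_\gamma\le(1+2\gamma^{-1})E$. Lemma 2(a) then gives $a\le2(1+\gamma^{-1})^{3/2}E$, and (12) follows.

Both sides of (13) are sums over coordinates, so it suffices to treat one scalar function $\varphi$. We may assume it is convex: replacing $x_k$ by $-x_k$ and $\varphi(t)$ by $-\varphi(-t)$ only reverses the signs of $e,f,r$.

We write $\varphi$ as an average of absolute values. Let $\mathbb E$ denote the mean over $s\in(-1,1)$, and put
$$t(s)=\inf\{t:\varphi'_+(t)\ge s\}\in[-\infty,\infty].$$
Let $\varphi^s(t)=|t-t(s)|$ when $t(s)$ is finite, and $\varphi^s(t)=\pm t$ when $t(s)=\mp\infty$. For $d\in[-1,1]$, let $d^s=1$ if $d\ge s$ and $d^s=-1$ otherwise.

Then $\mathbb Ed^s=d$, and $d\in\partial\varphi(t)$ implies $d^s\in\partial\varphi^s(t)$. Integrating the derivative gives
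$$\varphi(t)-\varphi(x_*)=\mathbb E\big[\varphi^s(t)-\varphi^s(x_*)\big].$$
Form $f^s$ and $r^s$ from the same sequence $x_k$, using $\varphi^s$ and $d_k^s$. Then $f=\mathbb Ef^s$ and $r=\mathbb Er^s$, and the norms $\|f^s\|_\gamma$ and $\|r^s\|_\gamma$ are bounded uniformly in $s$.

If $t(s)$ is finite, apply Lemma 3 to $x_k-t(s)$. Since $W(V)\ge0$, it gives (13) for $f^s,r^s$. If $t(s)$ is infinite, then $f^s=\pm e$ and $r^s=0$, and (13) holds because
$$B(e,\pm e)=(1\mp\alpha)^2(1-\rho^2)Q(e)\ge0.$$
Finally, average over $s$, using the concavity of $B(e,\cdot)$ and the convexity of $\|\cdot\|_\gamma^2$. □

**Theorem 5.** *Let $A$ be $\nu$-regular, and let each $\varphi_i$ be 1-Lipschitz and convex or concave. For every $\gamma>\gamma_\nu$, every run of Algorithm 1 satisfies*

$$\|x_k-x_*\|\le K\gamma^k\|x_0-x_*\|\qquad(k\ge0), \tag{14}$$

*where*
$$K=K(\nu,\gamma)=1+\frac{64(1+\gamma^{-1})^2}{\chi(1-\rho)^2(\nu-1)^2(\nu-m(\gamma))}.$$
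*In particular, if $\nu>4/\pi$, the method converges globally and R-linearly, with constants independent of $n$.*

*Proof.* First suppose that $E=\|e\|_\gamma$ is finite. By (11)–(13),
$$E^2-\|e_0\|^2\le(K-1)\|e_0\|E.$$
Hence $E\le K\|e_0\|$, which implies (14).

It remains to prove that $E$ is finite for every $\gamma>\gamma_\nu$. Step 3 gives

$$(A-D_k)e_{k+1}=\varphi(x_k)-\varphi(x_*)-D_ke_k. \tag{15}$$

Thus $\bar\gamma:=\limsup_k\|e_k\|^{1/k}\le2/(\nu-1)$. Suppose that $\bar\gamma>\gamma_\nu$, and take any $\gamma>\bar\gamma$. The tails $T_k=\sum_{j\ge k}\gamma^{-2j}\|e_j\|^2$ are finite. The first paragraph, applied to the run starting at $x_k$, gives
$$T_k\le K^2\gamma^{-2k}\|e_k\|^2=K^2(T_k-T_{k+1}).$$
So $T_{k+1}\le(1-K^{-2})T_k$, and therefore $\bar\gamma\le\gamma\sqrt{1-K^{-2}}$. As $\gamma\downarrow\bar\gamma$, the constant $K$ tends to the finite value $K(\nu,\bar\gamma)$, which is a contradiction. Hence $\bar\gamma\le\gamma_\nu$, as required. □

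### 3.2 Finite termination for absolute value equations

Now let $\varphi=|\cdot|$ and $\nu\ge4/\pi$. The right side of (15) equals $D_kx_*-|x_*|$. Its $i$th entry has modulus at most $2|x_{*,i}|$, and it vanishes if $|x_{*,i}|>\|e_k\|$. Since $2/(\nu-1)<8$, we obtain

$$\|e_{k+1}\|^2\le64\sum_{i:\ |x_{*,i}|\le\|e_k\|}x_{*,i}^2. \tag{16}$$

**Lemma 6.** *In this setting, suppose that an integer $T$ satisfies $\|e_{k+j}\|\le\|e_k\|/8$ for all $k\ge0$ and $j\ge T$. Then Algorithm 1 stops within $3n(T+1)$ iterations.*

*Proof.* Put $\varepsilon_l=\|e_{l(T+1)}\|$. The hypothesis and (16) give
$$\varepsilon_{l+1}\le\varepsilon_l/8,\qquad \varepsilon_{l+1}^2\le\sum_{i:\ |x_{*,i}|\le\varepsilon_l}x_{*,i}^2.$$
Consider the indices $l\ge0$ with $\varepsilon_{l+1}>0$. For at most $n$ of them, the interval $(\varepsilon_{l+1},\varepsilon_l]$ contains some $|x_{*,i}|$. Each of the others satisfies
$$1\le\sum_{i:\ |x_{*,i}|\le\varepsilon_{l+1}}x_{*,i}^2/\varepsilon_{l+1}^2.$$
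When these inequalities are added, a fixed $i$ contributes at most $\sum_{j\ge0}64^{-j}=64/63$. There are thus fewer than $3n$ indices in all, and so $\varepsilon_{3n}=0$. □

At $\nu=4/\pi$, Theorem 5 gives no contraction. We recover one from the term $W(V)$ in (8), which has not been used so far. In dimension $n$, a long run must change the sign of the same coordinate repeatedly, and $W(V)$ detects this.

**Theorem 7.** *Apply Algorithm 1 to (1), with a $\nu$-regular matrix $A$ and arbitrary $b$ and $x_0$.*

*(a) If $\nu>4/\pi$, it stops at $x_*$ within $c_\nu n$ iterations, where $c_\nu$ depends only on $\nu$.*

*(b) If $\nu\ge4/\pi$, it stops at $x_*$ within $c\,n^6\log(2n)$ iterations, where $c$ is an absolute constant.*

*Proof.* For (a), fix $\gamma\in(\gamma_\nu,1)$ and an integer $T$ with $K\gamma^T\le1/8$. Then apply Theorem 5 and Lemma 6.

For (b), Remark 1(ii) allows us to take $\nu=4/\pi$, so that $\gamma_\nu=1$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants.

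*Growth of the error.* For $j\ge1$, apply Theorem 5 from $x_k$ with $\gamma=1+1/j$. Lemma 1(c) gives $K\lesssim j+1$, and $\gamma^j<3$. Hence

$$\|e_{k+j}\|\lesssim(j+1)\|e_k\|\qquad(j,k\ge0). \tag{17}$$

Now put $\delta=c_0n^{-5}$, where $c_0>0$ is a small absolute constant. The hidden constants below do not depend on $c_0$. Let $\gamma$ satisfy $|1-\gamma^{-1}|\le\delta$ and $E=\|e\|_\gamma<\infty$. By Lemma 1(b), for $c_0$ small enough,

$$|\nu-m|\le\delta,\qquad w_j\gtrsim n^{-2},\qquad \tfrac12\le\gamma^j\le2\qquad(1\le|j|\le4n). \tag{18}$$

*An upper bound for $W$.* Use the averaging in the proof of Lemma 4, where now $t(s)=0$ for all $s$. Let $V_k^s\in\mathbb R^{2n}_+$ collect the vectors of Lemma 3 over all coordinates. Its entries are
$$(1+\alpha)\,x_{k,i}^+\,\mathbf 1[s>d_{k-1,i}]\qquad\text{and}\qquad(1-\alpha)\,x_{k,i}^-\,\mathbf 1[s\le d_{k-1,i}].$$
Put $\bar V=\mathbb EV^s$. For a fixed entry, the sets of $s$ in these indicators are nested as $k$ varies. The mean of a product of two such indicators is the smaller of their means, and so is at least the product of their means. Consequently, $\mathbb EW(V^s)\ge W(\bar V)$.

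By (9), $\|V^s\|_\gamma\le6E$. The concavity of $B(e,\cdot)$ and (8) then give
$$B(e,f)\ge\chi\big[W(\bar V)-36\delta E^2\big].$$
With (12), this becomes

$$W(\bar V)\lesssim\|e_0\|E+\delta E^2. \tag{19}$$

*A lower bound for $W$.* Averaging the first inequality of (9) in each coordinate, and using (11), gives $\|\bar V_k\|\gtrsim\|e_k\|$ for $k\ge1$.

Fix $l\ge4n$ and consider the $4n$ indices $k\in(l-4n,l]$. By (17), each $\bar V_k$ has an entry of size $\gtrsim n^{-3/2}\|e_l\|$. Select one such entry for each $k$. There are only $2n$ positions, so at least $2n$ pairs of indices select the same position. By (18), each such pair contributes $\gtrsim n^{-5}\gamma^{-2l}\|e_l\|^2$ to $W(\bar V)$.

All terms of $W(\bar V)$ are nonnegative, and a pair occurs for at most $4n$ values of $l$. Therefore

$$W(\bar V)\gtrsim n^{-5}\sum_{l\ge4n}\gamma^{-2l}\|e_l\|^2. \tag{20}$$

*Conclusion.* By (17), the terms of $E^2$ with $l<4n$ add up to $\lesssim n^3\|e_0\|^2$. Thus (19) and (20) give
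$$E^2\lesssim n^3\|e_0\|^2+n^5\|e_0\|E+c_0E^2.$$
Choose $c_0$ small enough to absorb the last term. Then

$$\|e\|_\gamma\lesssim n^5\|e_0\|\qquad\text{whenever } |1-\gamma^{-1}|\le\delta\text{ and }\|e\|_\gamma<\infty. \tag{21}$$

For $\gamma>1$, the norm is finite by (17). Letting $\gamma\downarrow1$ in (21) shows that $\sum_k\|e_k\|^2<\infty$. So $e_k\to0$, and (16) forces $e_k=0$ for all large $k$.

We may therefore use (21) with $\gamma^{-1}=1+\delta$. Applied from $x_k$, it gives
$$\|e_{k+j}\|\lesssim n^5(1+\delta)^{-j}\|e_k\|.$$
Lemma 6 now applies with $T\lesssim n^5\log(2n)$. □

With $\operatorname{sign}0\in\{-1,0,1\}$, each iteration solves one linear system, whose matrix differs from $A$ by a diagonal matrix with entries in $\{-1,0,1\}$ and whose right-hand side is $b$. Theorem 7(b) thus says that the method is strongly polynomial on $(4/\pi)$-regular matrices.

## 4 Some special cases

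**1) Monotone absolute value equations.** If $A$ is symmetric positive definite and $\|A^{-1}\|<1$, then $A$ is $\nu$-regular with $\nu=1/\|A^{-1}\|$. Theorem 7 therefore applies when $\|A^{-1}\|\le\pi/4$. Without symmetry, it suffices that $\langle Az,z\rangle\ge(4/\pi)\|z\|^2$ for all $z$.

This also solves the constrained problem of [5] in that range. Since $x_*$ is unique, one computes it and checks whether it lies in the closed convex set $C$. If $x_*\in C$ and feasible intermediate points are wanted, an $\varepsilon$-approximate projection of $x_k$ lies within $(\|e_k\|^2+2\varepsilon)^{1/2}$ of $x_*$, by [5, Lemma 1].

Feeding projected points back into the iteration can destroy convergence. Take
$$A=\tfrac32I,\qquad b=(-\tfrac52,-\tfrac52),\qquad C=\{x\in\mathbb R^2:x_1+x_2\ge-2\}.$$
Here $\|A^{-1}\|=2/3<\pi/4$ and $x_*=(-1,-1)\in C$. The Newton step from $(1,-3)$ gives $(-5,-1)$, whose projection is $(-3,1)$. By symmetry, the next projected step returns to $(1,-3)$.

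**2) Arbitrary matrices.** Taking $\alpha=0$ and $\nu=4/\pi$ gives the condition
$$\|A^{-1}\|\le\frac{4-\sqrt{16-\pi^2}}{\pi}.$$
At $\|A^{-1}\|=1/3$, the classical contraction factor $2\|A^{-1}\|/(1-\|A^{-1}\|)$ equals one, whereas (5) gives the rate $\gamma_{5/3}\approx0.669$.

**3) The primal-dual active set method.** Consider

$$\min_{p\ge0}\ \tfrac12\langle Mp,p\rangle+\langle c,p\rangle, \tag{22}$$

with $M$ symmetric positive definite. Given an index set $J$, the method solves $q=Mp+c$ with $q_i=0$ for $i\in J$ and $p_i=0$ for $i\notin J$. It stops if $p,q\ge0$. Otherwise it replaces $J$ by $\{i:p_i-q_i>0\}$. Other sufficient conditions for its global convergence, including M-matrix structure, are given in [8, 10].

**Corollary 8.** *Let $\kappa_*=(4+\pi)/(4-\pi)$. If the spectral condition number of $M$ is at most $\kappa_*$, the method solves (22) in $O(n^6\log2n)$ iterations, for every $c$ and every initial $J$. If the condition number is at most a fixed $\kappa<\kappa_*$, then $O(n)$ iterations suffice. For every $\kappa>\kappa_*$, the method cycles on some instance with condition number less than $\kappa$.*

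*Proof.* Let $\kappa>1$ bound the condition number, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\nu=(\kappa+1)/(\kappa-1)$, which equals $4/\pi$ at $\kappa=\kappa_*$.

Multiplying $(M,c)$ by a positive number does not change the index sets. We can thus arrange that, for some $\alpha\in[0,\rho]$, the matrix $M'=\frac{1+\alpha}{1-\alpha}M$ has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ and $I-M$ is invertible. Indeed, once $M'$ is fixed, only finitely many $\alpha$ are excluded. Put
$$A=(I-M)^{-1}(I+M),\qquad b=-2(I-M)^{-1}c.$$
Then
$$(I-\alpha A)(A-\alpha I)^{-1}=(I-M')(I+M')^{-1}$$
has norm at most $\rho$, so $A$ is $\nu$-regular.

Let $D$ be diagonal, equal to $1$ on $J$ and $-1$ elsewhere. The vector $x=p-q$ satisfies $Dx=p+q$, and $q=Mp+c$ becomes $(A-D)x=b$. The method is thus Algorithm 1 for (1), and Theorem 7 applies.

For $\kappa>\kappa_*$, take the cycling instance with $A\succeq\nu I$ from Theorem 9(b) below. Reverse the substitution by setting $M=(A+I)^{-1}(A-I)$ and $c=-(I-M)b/2$. The spectrum of this $M$ lies in $[1/\kappa,1)$. □

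**4) Monotone equations with a separable nonlinearity.** Consider $Mx+g(x)=c$, where $\langle Mz,z\rangle\ge\mu\|z\|^2$ with $\mu>0$. Suppose that $g$ is separable and that each component is nondecreasing, $L$-Lipschitz, and convex or concave. Multiplication by $2/L$ gives (6) with
$$A=I+2M/L,\qquad\varphi(x)=x-2g(x)/L,\qquad\nu=1+2\mu/L.$$
By Theorem 5, the undamped Newton method converges globally whenever
$$L/\mu<2\pi/(4-\pi)=7.319\ldots$$
Unlike the classical global theorem for convex systems [15, Section 13.3], this requires no sign condition on the entries of the inverse Jacobians.

The hypothesis of convexity or concavity cannot be dropped. In (6), take $n=1$, $A=\nu\in(1,3)$, $b=0$ and $\varphi(t)=t-2\max\{-1,\min\{t,1\}\}$. Newton's method then cycles between $\pm2/(\nu-1)$. So no argument using only the Lipschitz constant of $\varphi$ can go beyond $1/3$.

## 5 Worst-case examples

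We now show that the rate, the threshold and the order $n$ are all optimal, even for symmetric matrices. Let $\mathcal S_\nu$ be the class of symmetric matrices with $A\succeq\nu I$, and let $\mathcal N_\nu$ be the class of symmetric matrices with $\|A^{-1}\|\le\rho$. Both consist of $\nu$-regular matrices.

**Theorem 9.** *Let $\nu>1$, and fix either of the classes $\mathcal S_\nu$ and $\mathcal N_\nu$.*

*(a) For every $\gamma\in(0,\gamma_\nu)$ there is an integer $L$ with the following property. For every $N\ge1$, some AVE in the class, of dimension $2(N+2L+1)$, has a Newton sequence with*
$$\|x_k-x_*\|=\gamma^k\|x_0-x_*\|>0\qquad(0\le k\le N).$$

*(b) If $\nu<4/\pi$, then for every sufficiently large $N$, some AVE in the class, of dimension $2N$, has a Newton cycle of length $N$.*

*None of these iterates has a zero entry.*

*Proof.* Fix $\gamma<\gamma_\nu$, so that $m=m(\gamma)>\nu$. In case (b), take $\gamma=1$.

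*A scalar profile.* The function $\sigma_\gamma(\omega)/(1-\gamma^{-1}\mathrm e^{\mathrm i\omega})$ has modulus one almost everywhere, and its Fourier coefficients $\psi_j$ are real. Put $U_j=\gamma^j\psi_j$. Multiplying by the denominator and comparing coefficients gives
$$U_0-U_{-1}=m,\qquad U_j-U_{j-1}=-\gamma^jw_j<0\quad(j\ne0).$$
Since $\psi_j\to0$, the sequence $U_j$ tends to zero in at least one direction. Its increments sum to zero by Lemma 1(a), so it tends to zero in both. Hence

$$U_j>0\quad(j\ge0),\qquad U_{-1}<U_j<0\quad(j\le-2). \tag{23}$$

Let $\theta_j=(1-|j|/L)^+$, with $L\ge2$ so large that $m_L:=U_0-\theta_1U_{-1}>\nu$. The Fejér mean $\Psi(\omega)=\sum_j\theta_j\psi_j\mathrm e^{\mathrm ij\omega}$ satisfies $|\Psi|\le1$. For $\lambda\in(0,1)$, define
$$u_j=\frac{\lambda\rho\,\theta_jU_j-\rho^2\,\mathbf 1[j=0]}{1-\rho^2},\qquad \xi_*=\tfrac12-u_0,\qquad \xi_j=\xi_*+u_j.$$
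Then $\xi_0=1/2$, $\xi_j=\xi_*$ for $|j|\ge L$, and
$$\xi_{-1}=\frac{\rho(\nu-\lambda m_L)}{1-\rho^2}.$$
By (23), $\xi_j>\xi_{-1}$ for all $j\notin\{-1,0\}$. So at $\lambda=\nu/m_L$ we have $\xi_{-1}=0$, and all other terms are positive. There are only finitely many distinct terms. We can therefore fix $\lambda<1$ slightly larger than $\nu/m_L$ such that $\xi_{-1}<0$ and all other terms, including $\xi_*$, remain positive. Then

$$\operatorname{sign}(\xi_{j-1})\,\xi_j=\xi_j-\mathbf 1[j=0]. \tag{24}$$

Put $a_j=\gamma^{-j}u_j$ and
$$G(\omega)=\sum_ja_j\mathrm e^{\mathrm ij\omega}=\frac{\lambda\rho\Psi(\omega)-\rho^2}{1-\rho^2}.$$
A direct calculation gives

$$|G|^2-\rho^2|G-1|^2=\frac{\rho^2(\lambda^2|\Psi|^2-1)}{1-\rho^2}<0. \tag{25}$$

*A circulant matrix.* In case (a), index the coordinates by $i=-L,\dots,N+L$. In case (b), take $N\ge2L+1$, periodize $u=a$ modulo $N$, and read all indices modulo $N$. In both cases, set
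$$x_{k,i}=\gamma^i\xi_{k-i},\qquad x_{*,i}=\gamma^i\xi_*,\qquad D_k=\operatorname{diag}(\operatorname{sign}x_k).$$
Let $e_k=x_k-x_*$ and $f_k=D_{k-1}x_k-|x_*|$. By (24),
$$e_{k,i}=\gamma^ka_{k-i},\qquad f_{k,i}=\gamma^k\big(a_{k-i}-\mathbf 1[k=i]\big).$$
For $0\le k\le N$, these vectors are $\gamma^k$ times the $k$th cyclic shifts of $e_0$ and $f_0$. In case (b), this holds for all $k$.

By (25), $G$ never equals $1$. Hence there is a real circulant matrix $S_0$ with $S_0f_0=e_0$, and then $S_0f_k=e_k$ for all the indices just described. Its eigenvalues are values of $G/(G-1)$, so $\|S_0\|<\rho$ by (25). It is invertible except for finitely many values of $\lambda$, which we avoid.

*The class $\mathcal N_\nu$.* Replace $x_k$ and $x_*$ by $(x_k,-x_k)$ and $(x_*,-x_*)$, keeping the same notation. This replaces $e_k$ by $(e_k,-e_k)$ and $f_k$ by $(f_k,f_k)$. Define $S$ by
$$S(z,z)=(S_0z,-S_0z),\qquad S(z,-z)=(S_0^Tz,S_0^Tz).$$
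The matrix $S$ is symmetric and invertible, $\|S\|=\|S_0\|<\rho$, and $Sf_k=e_k$.

Take $A=S^{-1}$ and $b=Ax_*-|x_*|$. The identity $Ae_k=f_k$ is exactly $(A-D_{k-1})x_k=b$, so $(x_k)$ is a Newton sequence. It satisfies $\|e_k\|=\gamma^k\|e_0\|>0$. In case (b), its least period is $N$, because the single negative entry of its first half moves through all $N$ positions.

*The class $\mathcal S_\nu$.* Starting from the last example, put
$$\tilde x_k=(I+\rho D_{k-1})x_k,\qquad \tilde x_*=x_*+\rho|x_*|.$$
No sign changes, and
$$\tilde x_k-\tilde x_*=e_k+\rho f_k=(S+\rho I)f_k,\qquad D_{k-1}\tilde x_k-|\tilde x_*|=f_k+\rho e_k=(I+\rho S)f_k.$$
Thus $(\tilde x_k)$ is a Newton sequence for
$$\tilde A=(I+\rho S)(S+\rho I)^{-1},\qquad\tilde b=\tilde A\tilde x_*-|\tilde x_*|.$$
The matrix $\tilde A$ is symmetric. Its eigenvalues have the form $(1+\rho t)/(t+\rho)$ with $|t|<\rho$, and so exceed $\nu$. Since $e_k\perp f_k$ and both norms are proportional to $\gamma^k$, so is $\|\tilde x_k-\tilde x_*\|$. In case (b), the period is unchanged. □

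**Remark 3.** Part (a) shows that no estimate of the form (14), with $K$ independent of $n$, holds for a rate below $\gamma_\nu$. It also shows that, for fixed $\nu$, as many as $n/2-O(1)$ iterations can be needed.

The cycles in (b) are determined by strict inequalities. They therefore persist under small perturbations of $A$ and $b$, and are reached from an entire open orthant of starting points. They also survive smoothing $|\cdot|$ near zero, so the threshold in Theorem 5 is sharp for smooth convex $\varphi_i$ as well.

## 6 Final remarks

For symmetric positive definite matrices, the absolute value equation is monotone up to $\|A^{-1}\|=1$, while the unsafeguarded Newton method is guaranteed to converge exactly up to $\|A^{-1}\|=\pi/4$. On that range it is strongly polynomial. Beyond it, a guarantee for all instances requires a modification of the method, such as the line search and hyperplane projection used in [5].

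Three questions remain open. First, our thresholds are sharp over all dimensions together, and we have not determined them for a fixed $n$. Second, at the threshold itself, the worst-case iteration count lies between the orders $n$ and $n^6\log n$. Third, the example in Section 4 shows that Newton's method with a projection after every step has a smaller threshold than $\pi/4$, and we do not know its value.

## References

[1] N. F. Armijo, Y. Bello-Cruz, and G. Haeser. On the convergence of iterative schemes for solving a piecewise linear system of equations. *Linear Algebra Appl.*, 665:291–314, 2023.

[2] J. Y. Bello Cruz, O. P. Ferreira, and L. F. Prudente. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. *Comput. Optim. Appl.*, 65(1):93–108, 2016.

[3] I. Ben Gharbia and J. C. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*, 134:349–364, 2012.

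[4] C. Chen and Y. Xia. Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763, 2026.

[5] M. L. N. Gonçalves and T. C. Menezes. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, June 2021.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[7] A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel. Solving piecewise linear systems in abs-normal form. *Linear Algebra Appl.*, 471:500–530, 2015.

[8] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13(3):865–888, 2002.

[9] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319, 2024.

[10] K. Kunisch and F. Rendl. An infeasible active set method for quadratic problems with simple bounds. *SIAM J. Optim.*, 14(1):35–52, 2003.

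[11] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1):57–95, 2016.

[12] O. L. Mangasarian. A generalized Newton method for absolute value equations. *Optim. Lett.*, 3(1):101–108, 2009.

[13] O. L. Mangasarian and R. R. Meyer. Absolute value equations. *Linear Algebra Appl.*, 419(2–3):359–367, 2006.

[14] F. R. Oliveira and O. P. Ferreira. Inexact Newton method with feasible inexact projections for solving constrained smooth and nonsmooth equations. *Appl. Numer. Math.*, 156:63–76, 2020.

[15] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[16] M. Radons and S. M. Rump. Convergence results for some piecewise linear solvers. *Optim. Lett.*, 16:1663–1673, 2022.

[17] J. Tang, W. Zheng, C. Chen, D. Yu, and D. Han. On finite termination of the generalized Newton method for solving absolute value equations. arXiv:2207.04492, 2022.

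[18] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 36(4):593–603, 2011.

[19] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1):89–108, 1968.
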